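# A Sharp Out-of-Sample Comparison of Early Stopping and Ridge for Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare gradient flow for least squares, stopped at time $t$, with ridge regression at $\lambda=1/t$. Ali, Kolter and Tibshirani (2019) bounded the ratio of their estimation risks by 1.69. For out-of-sample prediction they obtained this bound only after averaging the signal over a spherical prior, and left the case of a fixed signal open. We prove that for Gaussian features the same constant, $1.6859\ldots$, bounds the ratio of expected prediction risks for every fixed signal, and that it cannot be lowered. The sample size, dimension, covariance, noise level and stopping time are all arbitrary. We also show that the sharp constant becomes $16/e^2$ when the test covariance is only required to commute with the training covariance, and that the ratio is at most $3/2$ under optimal tuning.

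## 1 INTRODUCTION

Stopping gradient descent early has much the same effect as adding an $\ell_2$ penalty. For least squares, Ali et al. (2019) made this precise: along the whole path, the estimation risk and in-sample prediction risk of gradient flow are at most 1.69 times those of ridge. Their proof diagonalizes the sample covariance and compares the two estimators one eigenvalue at a time.

Out-of-sample prediction is harder, because the error is measured by the population covariance, which does not commute with the sample covariance. Ali et al. avoid this difficulty in their Theorem 2 by placing a spherical prior on the signal $\beta_0$. In their Remark 8 they ask whether the bound holds for a fixed $\beta_0$. Later work has established comparisons up to unspecified constants, under a bound on the signal-to-noise ratio.

In this paper we recover the original constant for Gaussian features, with no further conditions. Our risks are averaged over the training features. Some use of their randomness is unavoidable, since no constant works for every fixed feature matrix (Remark 1).

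**Summary of Contributions.** Each result below holds for every fixed signal and every Gaussian design, in finite samples.

- The prediction risk of gradient flow at time $t$ is at most $1.6859\ldots$ times that of ridge at $\lambda=1/t$, for all $t$. The constant is sharp (Theorem 1).
- If the test covariance commutes with the training covariance but may differ from it, the sharp constant is $16/e^2=2.1653\ldots$ (Theorem 2).
- If both methods are optimally tuned, the ratio is at most $3/2$ in either setting (Theorem 3).

**Related Work.** The closest result is due to Wu et al. (2025), who show that gradient descent is within a constant factor of ridge under random design. Their constant is not explicit and depends on an upper bound for the signal-to-noise ratio. They use the calibration $t=1/\lambda$ when an effective dimension is at most a small multiple of $n$, and stop at $t=0$ otherwise. For a fixed signal, they compare a high-probability upper bound with a lower bound in expectation. For Gaussian features, Theorem 1 removes these restrictions and gives the optimal constant. Their analysis also covers sub-Gaussian features and discrete steps, which ours does not.

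Kim et al. (2026) compare general monotone spectral filters up to constants, again at bounded signal-to-noise ratio. Cheng (2026) derives deterministic equivalents for the risk of analytic filters, including gradient flow, under a spectral stability condition. Sheng and Ali (2022) study optimally tuned Bayes risk ratios under a spherical prior.

Several of our tools come from earlier work. Removing one feature at a time is central to the ridge analysis of Tsigler and Bartlett (2023), and Kim et al. (2026) combine leave-one-out arguments with divided differences. Zou et al. (2021) use sign symmetry to diagonalize the expected bias. Our integration by parts is a form of the Stein–Haff calculus (Haff, 1979; Stein, 1986). The ingredients that produce the sharp constant are Lemmas 3 and 6.

**Outline.** Section 2 sets up the problem. Section 3 reduces the comparison of biases to a function of two scalars. Section 4 gives the facts we need about Gaussian spectra. Section 5 proves the risk bounds, and Section 6 discusses what remains open. Longer proofs are in the supplement.

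## 2 PRELIMINARIES

### 2.1 Data Model and Estimators

Let $\Sigma\succeq0$ and $\beta_0\in\mathbb R^p$ be arbitrary. We assume that

$$X\in\mathbb R^{n\times p}\text{ has i.i.d. }N(0,\Sigma)\text{ rows},\qquad \mathbb E(y\mid X)=X\beta_0,\qquad \mathrm{Cov}(y\mid X)=\sigma^2I.\tag{1}$$

With $\hat\Sigma=X^TX/n$, the gradient flow and ridge estimators are

$$\hat\beta^{\rm gf}(t)=\hat\Sigma^+(I-e^{-t\hat\Sigma})X^Ty/n,\qquad \hat\beta^{\rm ridge}(\lambda)=(\hat\Sigma+\lambda I)^{-1}X^Ty/n.$$

The constant of Ali et al., before they round it up to 1.6862, is

$$C_*=\max_{x>0}\Big(\frac{(1-e^{-x})(1+x)}{x}\Big)^2=1.6859\ldots$$

Taking $x=1.8$ shows that $C_*>1.685$.

### 2.2 Prediction Risk

For an independent test point $x_0$ with $\mathbb E(x_0x_0^T)=\Sigma_0$, define

$$\mathrm{Risk}_{\Sigma_0}(\hat\beta;\beta_0)=\mathbb E\big[(x_0^T\hat\beta-x_0^T\beta_0)^2\big].$$

The expectation is over $X,y,x_0$, with $\beta_0$ fixed. We write $\mathrm{Risk}^{\rm out}=\mathrm{Risk}_\Sigma$. Throughout, we fix $t>0$ and put $S=t\hat\Sigma$. The following is the usual bias-variance decomposition.

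**Lemma 1** (Ali et al., 2019, Lemma 6 and Remark 5). *Conditionally on $X$, the risks of $\hat\beta^{\rm gf}(\theta t)$, for $\theta\ge0$, and of $\hat\beta^{\rm ridge}(1/t)$ are, respectively,*

$$\beta_0^Te^{-\theta S}\Sigma_0e^{-\theta S}\beta_0+\frac{\sigma^2t}{n}\mathrm{tr}\big[S^+(I-e^{-\theta S})^2\Sigma_0\big],$$

$$\beta_0^T(I+S)^{-1}\Sigma_0(I+S)^{-1}\beta_0+\frac{\sigma^2t}{n}\mathrm{tr}\big[S(I+S)^{-2}\Sigma_0\big].$$

As Ali et al. observe, $S^+(I-e^{-S})^2\preceq C_*S(I+S)^{-2}$. At $\theta=1$, the ratio of the variance terms is therefore at most $C_*$. Our work concerns the bias terms.

## 3 BASIC COMPARISONS

### 3.1 A Two-Point Shrinkage Ratio

For $k,s\ge0$, define

$$H_\theta(k,s)=(1+k)(1+s)\frac{e^{-\theta s}-e^{-\theta k}}{k-s},\qquad \varphi_\theta(s)=(1+s)e^{-\theta s},$$

where $H_\theta$ is extended continuously to $k=s$. Write $H=H_1$ and $\varphi=\varphi_1$. Note that $0<\varphi\le1$ and $C_*=\max_kH(k,0)^2$.

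**Lemma 2.** *We have $0<H\le H(1,1)=4/e$. In each argument, $H$ is nondecreasing on $[0,1]^2$ and nonincreasing on $[1,\infty)^2$.*

*Proof.* Let $F(x)=e^{1-1/x}$. Then $H(k,s)$ is the average of $F'$ between $1/(1+k)$ and $1/(1+s)$. The function $F'$ increases on $(0,1/2]$, decreases on $[1/2,1]$, and equals $4/e$ at $1/2$. ∎

Thus $H^2$ exceeds $C_*$ near $(1,1)$. The next lemma weighs this excess against the slack available at large $k$. Set

$$L=\frac92,\qquad g(k)=\frac{L-k}{k^2+L^2},\qquad \Theta(s)=0.59\Big(1+\frac{s}{1+s}\Big).$$

**Lemma 3.** *For all $k,s\ge0$,*

$$\frac{k}{(1+k)^2}\big(H(k,s)^2-C_*\big)\le\Theta(s)g(k),\qquad \varphi(s)^2-C_*\le-\Theta(s).$$

The proof, in Section S.1, uses calculus and a few explicit function values.

### 3.2 Leaving One Feature Out

Suppose that $\Sigma_0$ commutes with $\Sigma$. After a rotation, both are diagonal. In proving upper bounds we may assume $\Sigma\succ0$, by replacing $\Sigma$ with $\Sigma+\epsilon I$ and using bounded convergence.

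Changing the sign of a column of $X$ preserves its law. Hence the matrices

$$B^{\rm gf}_\theta=\frac tn\,\mathbb E\big[e^{-\theta S}\Sigma_0e^{-\theta S}\big],\qquad B^{\rm ridge}=\frac tn\,\mathbb E\big[(I+S)^{-1}\Sigma_0(I+S)^{-1}\big]$$

are diagonal. To compare the biases for every $\beta_0$, it suffices to compare diagonal entries. After relabeling features, we need only consider the first entry.

Separate the first feature by writing

$$Z=\sqrt{t/n}\,X=[\,z\ \ A\,],\qquad \frac tn\Sigma=\mathrm{diag}(\omega,\Gamma),\qquad \frac tn\Sigma_0=\mathrm{diag}(\omega_0,\Gamma_0).$$

Let $K=AA^T$ have eigenvalues $k_1\le\dots\le k_n$ and orthonormal eigenvectors $u_1,\dots,u_n$. Put $v_i=A^Tu_i/\sqrt{k_i}$ if $k_i>0$, and $v_i=0$ otherwise. The variables $\zeta_i=u_i^Tz$ are i.i.d. $N(0,\omega)$ and independent of $A$.

Let $\mu$ be the spectral measure of $S$ at $e_1$, so that $\int f\,d\mu=f(S)_{11}$. Define a number $\rho$ and a probability measure $\nu$ by

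$$\rho=\int\frac{d\mu(s)}{1+s},\qquad d\nu(s)=\frac{d\mu(s)}{\rho(1+s)}.$$

Finally, let $Q_r=\sum_i\zeta_i^2/(1+k_i)^r$ for $r=1,2$.

**Lemma 4.** *In this notation, the following hold.*

*(a) $\rho=1/(1+Q_1)$ and $\int\frac{s}{1+s}\,d\nu(s)=\rho Q_2$.*

*(b) We have*

$$(B^{\rm gf}_\theta)_{11}=\mathbb E\bigg[\rho^2\bigg\{\omega_0\Big(\int\varphi_\theta\,d\nu\Big)^2+\sum_{i=1}^n\frac{k_i\zeta_i^2\,v_i^T\Gamma_0v_i}{(1+k_i)^2}\Big(\int H_\theta(k_i,s)\,d\nu(s)\Big)^2\bigg\}\bigg].$$

*The same formula gives $(B^{\rm ridge})_{11}$ when each integral is replaced by 1.*

*(c) Almost surely, $\big(\int H(k_1,s)\,d\nu(s)\big)^2\le C_*$.*

*Proof.* For $\xi>0$, the Schur complement formula gives

$$\int\frac{\xi}{\xi+s}\,d\mu(s)=\Big(1+\sum_i\frac{\zeta_i^2}{\xi+k_i}\Big)^{-1}.\tag{2}$$

Evaluating and differentiating at $\xi=1$ proves (a). Equation (2) also shows that $\mu$ is determined by the $k_i$ and $\zeta_i^2$.

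For (b), let $G=ZZ^T=K+zz^T$ and $w(\theta)=\int_0^\theta e^{-\tau G}z\,d\tau$. Then $e^{-\theta S}e_1=e_1-Z^Tw(\theta)$. The first coordinate of this vector is

$$1-z^Tw(\theta)=\int e^{-\theta s}d\mu(s)=\rho\int\varphi_\theta\,d\nu,$$

and the remaining coordinates are $-A^Tw(\theta)=-\sum_i\sqrt{k_i}\,(u_i^Tw(\theta))v_i$.

Since $w'=-Kw+(1-z^Tw)z$ and $w(0)=0$,

$$u_i^Tw(\theta)=\zeta_i\int\!\!\int_0^\theta e^{-(\theta-\tau)k_i-\tau s}\,d\tau\,d\mu(s)=\frac{\rho\zeta_i}{1+k_i}\int H_\theta(k_i,s)\,d\nu(s).\tag{3}$$

For ridge, $(I+S)^{-1}e_1=e_1-Z^T(I+G)^{-1}z$ has first coordinate $\rho$. The Sherman–Morrison formula gives

$$u_i^T(I+G)^{-1}z=\frac{\rho\zeta_i}{1+k_i}.\tag{4}$$

Now expand the two quadratic forms. The cross terms vanish on averaging over the signs of the $\zeta_i$, which proves (b).

For (c), note that $\zeta_1z=(G-k_1I)u_1$ and $G\succeq k_1I$. Since $(1-e^{-s})/s\le\sqrt{C_*}/(1+s)$,

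$$\zeta_1u_1^Tw(1)\le\sqrt{C_*}\,u_1^T(I+G)^{-1}(G-k_1I)u_1=\sqrt{C_*}\,\zeta_1u_1^T(I+G)^{-1}z.$$

Substituting (3) and (4) finishes the proof. ∎

## 4 INEQUALITIES FOR GAUSSIAN SPECTRA

When $\Sigma_0=\Sigma$, the weights in Lemma 4(b) involve

$$D_i=v_i^T\Gamma v_i,$$

the population variance along the $i$th sample eigenvector. These are the oracle eigenvalues of nonlinear covariance shrinkage (Ledoit and Péché, 2011). We must show that they cannot put too much weight on the region where $H^2>C_*$. Write $\mathbf k=(k_1,\dots,k_n)$.

**Lemma 5.** *The conditional means $d_i=\mathbb E(D_i\mid\mathbf k)$ satisfy $d_1\le\dots\le d_n$ almost surely.*

This ordering serves only as a tool, and we claim no novelty for it. Related ordering arguments for the inverse covariance appear in Sheena and Takemura (1992). Section S.2 gives a full proof.

The next lemma is the key estimate. It is proved in Section S.3.

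**Lemma 6.** *Let $W(\mathbf k)\ge0$ be bounded and continuously differentiable, with bounded gradient, and nondecreasing in each coordinate. Then*

$$\mathbb E\Big[W(\mathbf k)\sum_{i=2}^nD_i\,g(k_i)\Big]\le\mathbb E\,W(\mathbf k).$$

The inequality has no error term, whatever $n$, $p$ and $\Gamma$ may be. Its proof omits the smallest eigenvalue in order to cancel a finite-sample correction. Lemma 4(c) handles exactly that eigenvalue.

## 5 RELATIVE RISK BOUNDS

### 5.1 Relative Prediction Risk at a Fixed Signal

We can now prove the main result.

**Theorem 1.** *Assume the model (1), with any $n,p\ge1$, any $\Sigma\succeq0$ and any $\sigma^2>0$.*

*(a) For all $\beta_0\in\mathbb R^p$ and all $t>0$,*

$$\mathrm{Risk}^{\rm out}(\hat\beta^{\rm gf}(t);\beta_0)\le C_*\cdot\mathrm{Risk}^{\rm out}(\hat\beta^{\rm ridge}(1/t);\beta_0).$$

*(b) The same bound holds for the Bayes prediction risk, under any prior with $\beta_0$ independent of $X$.*

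*(c) No smaller universal constant can replace $C_*$.*

*Proof.* For (a), by Sections 2.2 and 3.2 it suffices to show that

$$\Delta:=(B_1^{\rm gf})_{11}-C_*(B^{\rm ridge})_{11}\le0$$

when $\omega_0=\omega$ and $\Gamma_0=\Gamma$.

Expand $\Delta$ using Lemma 4(b). By Lemma 4(c), the term $i=1$ is nonpositive. To each remaining term, apply Jensen's inequality under $\nu$ and then Lemma 3. This gives

$$\Delta\le\mathbb E\Big[\Phi\Big(\sum_{i=2}^n\zeta_i^2D_i\,g(k_i)-\omega\Big)\Big],\qquad \Phi=\rho^2\int\Theta\,d\nu=0.59\,\frac{1+Q_1+Q_2}{(1+Q_1)^3},\tag{5}$$

where the last equality uses Lemma 4(a).

We next record a monotonicity property of $\Phi$. Suppose more generally that $Q_r=\sum_ja_jx_j^r$, with $a_j\ge0$ and $x_j\in[0,1]$. Then

$$\frac{\partial\Phi}{\partial x_j}=0.59\,a_j\frac{(1+2x_j)(1+Q_1)-3(1+Q_1+Q_2)}{(1+Q_1)^4}\le0.\tag{6}$$

Let $\xi\sim\omega\chi^2_2$ be independent of everything else. For $\ell\in[0,\infty]$, let $W_\ell(\mathbf k)$ be the expectation of $\Phi$ over $\zeta$ and $\xi$, after replacing each $Q_r$ by $Q_r+\xi/(1+\ell)^r$. By (6), $W_\ell$ is nondecreasing in $\ell$ and satisfies the assumptions of Lemma 6.

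Weighting a $\chi_1^2$ density by its argument gives the $\chi_3^2$ density. Therefore

$$\mathbb E(\zeta_i^2\Phi\mid A)=\omega W_{k_i}(\mathbf k),\qquad \mathbb E(\Phi\mid A)=W_\infty(\mathbf k)\ge W_L(\mathbf k).$$

Since $g$ is positive below $L$ and negative above $L$, we also have $g(k_i)W_{k_i}\le g(k_i)W_L$. Substituting in (5) and applying Lemma 6,

$$\Delta\le\omega\,\mathbb E\Big[W_L(\mathbf k)\Big(\sum_{i=2}^nD_i\,g(k_i)-1\Big)\Big]\le0.$$

This proves (a). Integrating over the prior gives (b).

For (c), take $p=1$, $\Sigma=1$ and $\beta_0=0$, and let $t$ be the maximizer in the definition of $C_*$. As $n\to\infty$ we have $S\to t$. By Lemma 1 and bounded convergence, the risk ratio tends to $C_*$. ∎

**Remark 1.** No such bound holds conditionally on every $X$. Take $S=\mathrm{diag}(1,2)$, $\beta_0=(2,3)^T$ and $\Sigma=aa^T+\epsilon I$, with $a=(1,-1)^T$. The ridge bias term is $2\epsilon$, while that of gradient flow exceeds $(2e^{-1}-3e^{-2})^2>0.1$. The conditional risk ratio diverges as $\epsilon,\sigma\to0$.

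### 5.2 Relative Risk Under Covariate Shift

Lemma 6 uses the fact that the test and training covariances agree. The next result shows that this agreement is needed for the constant $C_*$.

**Theorem 2.** *Assume (1), and let $\Sigma_0\succeq0$ commute with $\Sigma$. For all $\beta_0$ and $t>0$,*

$$\mathrm{Risk}_{\Sigma_0}(\hat\beta^{\rm gf}(t);\beta_0)\le\frac{16}{e^2}\,\mathrm{Risk}_{\Sigma_0}(\hat\beta^{\rm ridge}(1/t);\beta_0).$$

*The constant is sharp.*

*Proof.* The bound for the biases follows from Lemma 4(b), since $\varphi\le1$ and $H\le4/e$. The ratio of variances is at most $C_*<16/e^2$.

For sharpness, take $p=2$, $\Sigma=I$, $\Sigma_0=e_2e_2^T$, $\beta_0=e_1$, $t=1$ and $\sigma^2=1/n$. If $s_1,s_2$ are the eigenvalues of $S$, then

$$\big((I+S)^{-1}\big)_{12}=\frac{-S_{12}}{(1+s_1)(1+s_2)},\qquad (e^{-S})_{12}=H(s_1,s_2)\big((I+S)^{-1}\big)_{12}.$$

As $n\to\infty$, both eigenvalues tend to 1, while $nS_{12}^2$ has mean 1 and bounded second moment. The variance terms are $O(n^{-2})$. Hence $n$ times the risk tends to $e^{-2}$ for gradient flow and to $1/16$ for ridge. ∎

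### 5.3 Relative Risk Under Optimal Tuning

Averaging over stopping times gives a smaller constant.

**Theorem 3.** *Under the assumptions of Theorem 2, and in particular when $\Sigma_0=\Sigma$, every $\beta_0$ satisfies*

$$\inf_{t\ge0}\mathrm{Risk}_{\Sigma_0}(\hat\beta^{\rm gf}(t);\beta_0)\le\frac32\,\inf_{\lambda>0}\mathrm{Risk}_{\Sigma_0}(\hat\beta^{\rm ridge}(\lambda);\beta_0).$$

*Proof.* Fix $\lambda$ and set $t=1/\lambda$. Draw $\theta$, independently of the data, with density $4\theta e^{-2\theta}$ on $(0,\infty)$. Then $\mathbb Ee^{-x\theta}=4/(2+x)^2$. With $a=1+k$ and $b=1+s$, expanding the squares gives

$$\mathbb E\,\varphi_\theta(s)^2=1,\qquad \mathbb E\,H_\theta(k,s)^2=1+\frac{2ab}{(a+b)^2}\le\frac32.$$

By Lemma 4(b) and Jensen's inequality, the average bias term at time $\theta t$ is at most $3/2$ times that of ridge. The same holds for the variance term, since

$$\frac{(1-e^{-\theta s})^2}{s}=H_\theta(s,0)^2\frac{s}{(1+s)^2}.$$

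The infimum over stopping times is at most this average. ∎

## 6 DISCUSSION

For Gaussian features, the 1.69 comparison between early stopping and ridge holds out of sample without any prior on the signal. This answers the question in Remark 8 of Ali et al. (2019) for that model.

Our proof uses Gaussianity both to remove a feature and to establish Lemma 6. We do not know whether the same constant holds, for example, for independent symmetric features. We also do not claim that the constant $3/2$ in Theorem 3 is optimal.

# Supplementary Material

## S.1 Proof of Lemma 3

The second inequality follows from the first by multiplying by $k$ and letting $k\to\infty$. The first is trivial at $k=0$. For $k>0$, put

$$C_0=1.685,\qquad r(k)=\frac{(1+k)^2}{k(k^2+L^2)},\qquad \hat g(k)=(L-k)r(k).$$

Since $C_0<C_*$, it suffices to prove

$$H(k,s)^2\le C_0+\Theta(s)\hat g(k).\tag{S.1}$$

**Case 1: $0<k\le3$.** Here $r(k)\ge0.182$, because

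$$(1+k)^2-0.182k(k^2+L^2)=(3-k)(0.182k^2-0.454k+0.3235)+0.0295$$

and the quadratic factor has negative discriminant. So it suffices to show that $H^2\le C_0+w$, where $w=0.182\,\Theta(s)(L-k)$.

If $k\le1\le s$, then $C_0+w>2.24>16/e^2$. Since $w$ decreases in $k$ and increases in $s$, Lemma 2 reduces the case $k,s\le1$ to $k=1$, and the case $k,s\ge1$ to $s=1$. We may therefore write

$$k=1+2a,\qquad s=1-2b,\qquad a\in[0,1],\quad b\in[0,1/2].$$

Define $u\ge0$ by $H^2=(16/e^2)e^{-u/2}$. We have

$$H=\frac4e\,(1+a)e^{-a}\,(1-b)e^{b}\,\frac{\sinh(a+b)}{a+b}.$$

Using $\sinh(x)/x\le e^{x^2/6}$ and the series for $\log(1-b)$,

$$u\ge4\big(a-\log(1+a)\big)+2b^2+\tfrac43b^3+b^4-\tfrac23(a+b)^2.$$

Next let $\kappa=0.375-0.214a\in[0.161,0.375]$, so that $\kappa\le0.59\cdot0.182(L-k)$. Note that

$$1\le1+\frac{s}{1+s}=\frac32-\frac b2-\frac{b^2}{2(1-b)},\qquad \frac{b^2}{1-b}\le b^2+b^3+2b^4.$$

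It follows that $w\ge0.161$ and

$$w\ge\tfrac32\kappa-\tfrac12\kappa b-\tfrac3{16}(b^2+b^3+2b^4).$$

The tangent line at $b=0.3$ gives $\frac{55}{48}b^2+\frac58b^3\ge0.85625b-0.136875$. Multiply this by $b$ and use it in the sum of the bounds for $u$ and $w$. We obtain

$$u+w\ge4\big(a-\log(1+a)\big)-\tfrac23a^2+\tfrac32\kappa+2b^2-(0.3245+1.2264a)b.$$

Minimizing the quadratic in $b$ gives

$$u+w\ge P(a):=4\big(a-\log(1+a)\big)-0.855a^2-0.421a+0.549.$$

Now $(1+a)P'(a)=-1.71a^2+1.869a-0.421$. The minimum of $P$ on $[0,1]$ is therefore attained at the smaller root $a_0=0.31746\ldots$ or at 1. Since $P(a_0)>0.496$ and $P(1)>0.5$, we conclude that $u+w>0.485$.

By convexity and a check at the endpoints, $(16/e^2)e^{-u/2}\le2.17-u$ on $[0,0.33]$. If $u\le0.33$, this gives $H^2\le2.17-u\le C_0+w$. If $u>0.33$, it gives $H^2\le1.84<C_0+w$.

**Case 2: $3\le k\le L$.** Here $\hat g\ge0$ and $\Theta\ge0.59$. By Lemma 2, it suffices to show that $H^2\le C_0+0.59\hat g(k)$ for $s\in[0,1]$. The function $\hat g$ is decreasing on $[3,L]$, since

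$$(\log r)'(k)=\frac{k-1}{k(k+1)}-\frac{2k}{k^2+L^2}\le\frac16-\frac15<0.$$

Let $m(d)=1/d-1/(e^d-1)$. This is the mean of the density proportional to $e^{-d\tau}$ on $[0,1]$, and $-m'(d)\in[0,1/4]$ is its variance. We have

$$\partial_k\log H=\frac1{1+k}-m(k-s),\qquad \partial_s\log H=m(k-s)-\frac{s}{1+s}.$$

Since $e^k\ge1+k+k^2$ for $k\ge3$, we have $m(k-s)\ge m(k)\ge1/(1+k)$. Hence $H$ is nonincreasing in $k$. Also $\partial_s^2\log H\le1/4-1/(1+s)^2\le0$, so $\log H$ lies below its tangent lines in $s$ on $[0,1]$.

Split the range of $k$ into three intervals $[k_-,k_+]$, with tangent points $s_0$ as follows. Derivatives are rounded to four decimals.

| $[k_-,k_+]$ | $s_0$ | $H(k_-,s_0)^2$ | $\partial_s\log H(k_-,s_0)$ | $C_0+0.59\hat g(k_+)$ |
|---|---|---|---|---|
| $[3,3.4]$ | $0.44$ | $<1.788$ | $0.0013$ | $>1.801$ |
| $[3.4,4]$ | $0.4$ | $<1.711$ | $-0.0048$ | $>1.735$ |
| $[4,4.5]$ | $1/3$ | $<1.612$ | $-0.0035$ | $1.685$ |

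In each row, $|s-s_0|\le2/3$ and the derivative is less than $0.005$ in absolute value. Thus $H(k,s)^2\le1.007\,H(k_-,s_0)^2$, which is below the entry in the last column.

**Case 3: $k\ge L$.** Put $x=1/(1+k)\le2/11$. Then

$$-\hat g(k)=\frac{1-5.5x}{\Pi(x)},\qquad \Pi(x)=1-3x+23.25x^2-21.25x^3.$$

Let $\ell$ be the piecewise linear function through $(0,1.02)$, $(1/20,0.83)$ and $(2/11,0)$. We claim that $-\hat g(k)\le\ell(x)$.

For $x\le1/20$, we have $\Pi(x)\ge1-3x+22x^2$, and hence

$$(1.02-3.8x)\Pi(x)-(1-5.5x)\ge0.02-1.36x+29x^2>0.$$

For $1/20\le x\le2/11$, we have $\Pi(x)\ge1-3x+19x^2>0.88$, and $(1-5.5x)/0.88\le\ell(x)$. This proves the claim.

For $s\le3/2$, dropping $e^{-k}$ from the definition of $H$ gives

$$H(k,s)\le J(x,s):=\frac{\varphi(s)}{1-x(1+s)}.$$

For $s\ge3/2$, Lemma 2 gives $H(k,s)\le J(x,3/2)$, and $\Theta(s)\le2\cdot0.59$.

Since $J^2$ is convex in $x$, it is enough to check the three nodes of $\ell$. At each node we choose $\kappa\ge0.59\,\ell(x)$ and verify

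$$J(x,s)^2\le C_0-2\kappa+\frac{\kappa}{1+s}\quad(0\le s\le3/2),\qquad J(x,3/2)^2+2\kappa\le C_0.\tag{S.2}$$

For the first inequality, consider

$$E(s)=\log\Big(C_0-2\kappa+\frac{\kappa}{1+s}\Big)-2\log J(x,s).$$

Its first term is convex, because $C_0>2\kappa$ and sums of log-convex functions are log-convex. Its second term is convex on $[0,3/2]$, because $x(1+s)\le1/2$. The required values are below, with derivatives again rounded to four decimals.

| $x$ | $\kappa$ | $s_0$ | $E(s_0)$ | $E'(s_0)$ | $J(x,3/2)^2+2\kappa$ |
|---|---|---|---|---|---|
| $0$ | $0.602$ | $1/4$ | $>0.015$ | $-0.0002$ | $<1.52$ |
| $1/20$ | $0.49$ | $1/4$ | $>0.017$ | $0.0075$ | $<1.39$ |
| $2/11$ | $0$ | $1/3$ | $>0.057$ | $0.0200$ | $<1.05$ |

In each row, $E(s)\ge E(s_0)-1.25\,|E'(s_0)|>0$ on $[0,3/2]$. This proves (S.2), and hence (S.1). ∎

## S.2 Proof of Lemma 5

If $k_i=0$ then $d_i=0$, so we need only compare positive eigenvalues.

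Write $A^TA=V\Lambda V^T$, where $\Lambda$ is diagonal with ordered entries and $V$ is uniform among the orthogonal matrices satisfying this equation. When $\Gamma=I$, the matrix $V$ is Haar distributed and independent of $\Lambda$. Multiplying by the Gaussian likelihood ratio shows that, for general $\Gamma$, the density of $V$ given $\Lambda$ with respect to Haar measure is proportional to

$$\exp\Big(-\frac12\sum_a\Lambda_aM_{aa}\Big),\qquad M=V^T\Gamma^{-1}V.\tag{S.3}$$

All expectations below are conditional on $\Lambda$. Put $N=M^{-1}=V^T\Gamma V$. We must show that $\mathbb EN_{cc}\ge\mathbb EN_{aa}$ whenever $\Lambda_c>\Lambda_a$.

Rotate columns $a$ and $c$ of $V$ through a common angle. At angle zero, the derivatives of $M_{aa}$, $M_{cc}$ and $N_{ac}$ are $2M_{ac}$, $-2M_{ac}$ and $N_{cc}-N_{aa}$. Invariance of Haar measure gives

$$\mathbb E(N_{cc}-N_{aa})=-(\Lambda_c-\Lambda_a)\,\mathbb E(M_{ac}N_{ac}).\tag{S.4}$$

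Let $M'$ be $M$ with row and column $c$ deleted, and let $b$ be column $c$ with its diagonal entry deleted. Write $M'=\sum_j\gamma_jP_j$, with distinct eigenvalues $\gamma_j>0$ and spectral projections $P_j$. Block inversion gives

$$-M_{ac}N_{ac}=N_{cc}\sum_{j,l}\frac{(P_jb)_a(P_lb)_a}{\gamma_l},\qquad N_{cc}=\Big(M_{cc}-\sum_j\frac{\|P_jb\|^2}{\gamma_j}\Big)^{-1}.$$

Under Haar measure, the law of $M$ is invariant under conjugation by orthogonal matrices fixing coordinate $c$. Given $(M',M_{cc})$, the law of $b$ is therefore invariant under the orthogonal matrices commuting with $M'$. In particular, it is invariant under $b\mapsto(I-2P_j)b$.

This reflection changes neither the weight (S.3) nor $N_{cc}$. The terms with $j\ne l$ thus have mean zero, and

$$-\mathbb E(M_{ac}N_{ac})=\mathbb E\Big[N_{cc}\sum_j\frac{(P_jb)_a^2}{\gamma_j}\Big]\ge0.$$

Together with (S.4), this proves the lemma. ∎

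## S.3 Proof of Lemma 6

The claim is trivial if $n=1$ or $p=1$, so assume $n,p\ge2$. The positive eigenvalues of $K$ are almost surely simple. Define

$$q(k)=k^2+L^2,\qquad f(k)=\frac{k}{q(k)},\qquad h(k)=\frac{k+L}{q(k)},\qquad T=\frac1L+\sum_{j\ge2}h(k_j).$$

**The vector field.** We apply Gaussian integration by parts to $A\mapsto\Psi A$, where

$$\Psi=\sum_i\psi_iu_iu_i^T,\qquad \psi_i=\frac{W}{Tq(k_i)}\quad(i\ge2).$$

The choice of $\psi_1$ depends on the shape of $A$.

- If $n>p-1$, then $k_1=0$. We use the same formula for $\psi_1$, so that $\Psi=(W/T)q(K)^{-1}$.
- If $n\le p-1$, we take $\psi_1=0$. We also replace $W$ by $W\eta((k_2-k_1)/\epsilon)$, where $\eta$ is smooth and nondecreasing, vanishes on $[0,1]$, and equals 1 on $[2,\infty)$. The new weight is still nondecreasing in $k_2,\dots,k_n$, which is all we use. Since $k_1<k_2$ almost surely, bounded convergence removes the cutoff at the end.

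In both cases $k_1\psi_1=0$ and every $\psi_i\ge0$. The field is locally Lipschitz, with derivative of polynomial growth.

**Integration by parts.** The columns $A_l$ of $A$ are independent $N(0,\Gamma_{ll}I)$ vectors. Therefore

$$\mathbb E\sum_ik_i\psi_i=\mathbb E\sum_l\Gamma_{ll}\,\mathrm{div}_{A_l}(\Psi A_l).$$

The left side is at most $\mathbb EW$, because $f\le h$.

To compute the right side, let $\alpha_{il}=u_i^TA_l$ and $\partial_i=\partial/\partial k_i$. Moving $A_l$ in direction $u_j$ changes $K$ at rate $u_jA_l^T+A_lu_j^T$. By first-order perturbation theory, this direction contributes

$$\psi_j+2\alpha_{jl}^2\partial_j\psi_j+\sum_{i\ne j:\,k_i>0}\alpha_{il}^2\frac{\psi_i-\psi_j}{k_i-k_j}$$

to the divergence. Sum over $j$ and $l$, using $\sum_l\Gamma_{ll}\alpha_{il}^2=k_iD_i$ and $\mathrm{tr}\,\Gamma\ge\sum_iD_i$. We obtain

$$\mathbb EW\ge\mathbb E\sum_{i:\,k_i>0}D_iR_i,\qquad R_i=\sum_{j\ne i}\frac{k_i\psi_i-k_j\psi_j}{k_i-k_j}+2\partial_i(k_i\psi_i)-\psi_i.\tag{S.5}$$

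**Bounding $R_i$.** If $k_1>0$, then $\psi_1\equiv0$, and so $R_1\ge0$.

Now let $i\ge2$ with $k_i>0$. The term $j=1$ in $R_i$ is $k_i\psi_i/(k_i-k_1)\ge\psi_i$, so it offsets the final term $-\psi_i$. Write $f[\cdot,\cdot]$ for the divided difference of $f$, with $f[k,k]=f'(k)$. Since $\partial_iW\ge0$,

$$R_i\ge\frac WT\Big(\sum_{j\ge2}f[k_i,k_j]+f'(k_i)-\frac{2f(k_i)h'(k_i)}{T}\Big).$$

Direct calculation gives

$$f[k,k']=\frac{L^2-kk'}{q(k)q(k')}=g(k)h(k')+\frac{L(k-k')}{q(k)q(k')}.$$

In particular, $f'=gh$. It follows that

$$R_i\ge Wg(k_i)+\frac{LW}{T}\sum_{j\ge2}\frac{k_i-k_j}{q(k_i)q(k_j)}+\frac WT\Big[g(k_i)\Big(h(k_i)-\frac1L\Big)-\frac{2f(k_i)h'(k_i)}{T}\Big].$$

The term in square brackets is nonnegative. To see this, note that

$$g(k)\Big(h(k)-\frac1L\Big)=\frac{k(L-k)^2}{Lq(k)^2},\qquad h'(k)=\frac{L^2-2Lk-k^2}{q(k)^2}\le\frac{(L-k)^2}{q(k)^2}.$$

If $h'(k_i)\le0$, there is nothing more to check. Otherwise $k_i<L$, so $h(k_i)\ge1/L$ and $T\ge2/L$. Since $q\ge L^2$,

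$$\frac{2f(k_i)h'(k_i)}{T}\le\frac{Lk_i(L-k_i)^2}{q(k_i)^3}\le\frac{k_i(L-k_i)^2}{Lq(k_i)^2},$$

as required.

**Conclusion.** Insert these bounds into (S.5), recalling that $D_i=0$ when $k_i=0$. Conditioning on $\mathbf k$ and pairing the terms of the double sum gives

$$\mathbb EW\ge\mathbb E\Big[W\sum_{i\ge2}D_i\,g(k_i)\Big]+\mathbb E\Big[\frac{LW}{T}\sum_{2\le j<i}\frac{(d_i-d_j)(k_i-k_j)}{q(k_i)q(k_j)}\Big].$$

The last expectation is nonnegative by Lemma 5. ∎
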